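\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{The Price of Lossless Compression:\\ Optimal Enriched Queries for Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless sample compression, introduced by Hopkins, Kane, Lovett, and Moshkovitz, turns enriched queries into active learners with bounded memory. Each of their schemes is built around a hand-picked query, and for halfspaces they stop at the plane. We ask how well a class can be compressed when we are free to \emph{design} the queries, and we answer this exactly for halfspaces in $\R^d$. Over all finite sets of single-valued semialgebraic queries, the smallest lossless compression scheme has size $2^{d+1}-3$, and a scheme of any size needs a query that involves $2^{d-1}$ sample points. One family of queries, \emph{iterated comparisons}, attains both bounds. In particular, the known size of $5$ for the plane is optimal. We also show that every semialgebraic class with $d$ parameters has a scheme of size $2^{d+1}-2$, so halfspaces are within one point of the worst case.
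\end{abstract}

\section{Introduction}

An active learner tries to classify a large amount of data while asking an expert very few questions. If it may only ask for labels, this is hopeless even for halfspaces in the plane \cite{Das}. Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} showed that a richer question removes the obstacle: once the expert can compare two points, accuracy $\varepsilon$ costs only $O(\log(1/\varepsilon))$ queries.

Hopkins, Kane, Lovett, and Moshkovitz (HKLM) \cite{HKLM} then showed how to do this in constant memory. Their tool is a \emph{lossless compression scheme} (LCS). Such a scheme selects a bounded number of points from any monochromatic sample, so that queries on the selected points infer every label that queries on the whole sample infer. A learner can then discard the other points without losing any progress. HKLM found schemes for rectangles, decision trees, and halfplanes, using a different query for each.

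For halfplanes their scheme uses comparisons and has size $5$. Comparisons fail in $\R^3$ \cite{KLMZ}, but this is a statement about one query, and another might do better. This suggests treating the queries as the unknown.
\begin{quote}
\emph{If we may design the queries, which classes can be losslessly compressed? How many points must the scheme keep, and how many points must a single query involve?}
\end{quote}
The difficulty is that adding a query can hurt. A new query helps to recover old inferences, but it also creates new ones, which the scheme must now preserve too. That may call for further queries, and it is not clear that the process ever ends. We show that for halfspaces in $\R^d$ it ends after $d-1$ rounds, and that each round necessarily doubles the number of points in a query.

\subsection{Main Results}

The \emph{locality} of a query set is the largest number of sample points in one query. We consider \emph{semialgebraic} queries, whose answers are decided by finitely many polynomial inequalities in the hypothesis and the queried points. There is no limit on the number or degrees of the polynomials, or on the number of possible answers.

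Our upper bound uses comparisons of comparisons. Suppose that $h(x)$ scores a product $x$ and that the first feature is its price. A comparison tells us whether replacing $y$ by $x$ is an upgrade. A second-order comparison asks which of two upgrades is better value for money:
\[
\frac{h(x)-h(y)}{x_1-y_1}\ \overset{?}{\geq}\ \frac{h(x')-h(y')}{x'_1-y'_1}.
\]
Repeating this through the features gives \emph{iterated comparisons}.

\begin{theorem}[Informal Theorem~\ref{thm:upper}]
Halfspaces in $\R^d$ have an LCS of size $2^{d+1}-3$ with respect to iterated comparisons. These queries have locality $2^{d-1}$, and have $O(n^{2^d-1})$ possible responses on $n$ points.
\end{theorem}

Behind this construction is the classical cylindrical decomposition \cite{Col}, and the same idea applies well beyond halfspaces.

\begin{theorem}[Informal Theorem~\ref{thm:general}]
Every semialgebraic class with $d$ real parameters has an LCS of size $2^{d+1}-2$ with respect to some semialgebraic queries of locality at most $2^{d-1}$.
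\end{theorem}

Cylindrical decomposition is usually very wasteful, and one would expect better queries to improve these bounds. Our main result is that none of the three bounds for halfspaces can be improved.

\begin{theorem}[Informal Theorem~\ref{thm:lower}]\label{thm:intro-lower}
Let $d\ge2$, and suppose that halfspaces in $\R^d$ have an LCS of size $k$ with respect to a finite set $Q$ of single-valued semialgebraic queries. Then:
\begin{enumerate}
\item $Q$ has locality at least $2^{d-1}$, however large $k$ is.
\item $k\ge 2^{d+1}-3$, however large the locality is.
\item $Q$ has $\Omega(n^{2^d-1})$ possible responses on some sample of $n$ points.
\end{enumerate}
If queries may have several valid answers, the first bound still holds and $k\ge 2^d-1$.
\end{theorem}

Thus in $\R^3$ one needs queries on four points, and the best scheme keeps thirteen. The exponential cost comes from losslessness. Recovering only the labels \emph{of the sample} is possible with size and locality $d(d+1)$ (Corollary~\ref{cor:sep}). Throughout we use full inference, which is the default in \cite{HKLM} and the notion used in their result on halfplanes.

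Section~\ref{sec:prelim} contains definitions and related work. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:further} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Enriched Queries}

We follow the model of \cite{HKLM}. Let $H$ be a class of binary classifiers on $X$. An \emph{oracle} on $s\ge1$ points assigns to each $h\in H$ and each tuple in $X^s$ a nonempty set of \emph{valid answers}, drawn from a fixed finite set. It is \emph{single-valued} if there is always exactly one valid answer. A \emph{query set} $Q$ is a finite set of oracles that includes the label oracle, and its \emph{locality} is the largest $s$ that occurs.

Samples are finite subsets of $X$. A \emph{query on} $S$ is an oracle of $Q$ together with a tuple of points of $S$, repetitions allowed. A \emph{response} $q$ on $S$ gives one answer to each query on $S$, and it is \emph{valid for} $h$ if all these answers are. We write $q|_W$ for its restriction to queries on $W\subseteq S$. For single-valued $Q$, let $\pi_Q(n)$ be the largest number of distinct responses that $H$ produces on a sample of at most $n$ points.

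\subsection{Inference and Compression}

Let $I(q)$ be the set of points of $X$ that receive the same label from all hypotheses for which $q$ is valid.

\begin{definition}[\cite{HKLM}]
The class has a \emph{lossless compression scheme} of size $k$ with respect to $Q$ if, for every $h\in H$, every sample $S$ that is monochromatic under $h$, and every response $q$ on $S$ valid for $h$, some $W\subseteq S$ with $|W|\le k$ satisfies $I(q|_W)=I(q)$. A \emph{perfect compression scheme} is defined in the same way, with arbitrary samples $S$ and the requirement $S\subseteq I(q|_W)$.
\end{definition}

An \emph{RPU-learner} \cite{RS} never outputs a wrong label, and with probability $1-\delta$ abstains on at most an $\varepsilon$ fraction of the unknown distribution. Suppose that a response on $n$ points can be determined with $b(n)$ queries and stored in $B(n)$ bits. Then an LCS of size $k$ gives a streaming RPU-learner that makes $O(b(6k)\log\frac1{\varepsilon\delta})$ queries and, apart from its counters, stores $7k$ points and $O(B(7k))$ bits \cite[Theorem 3.5]{HKLM}.

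\subsection{Semialgebraic Sets}

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. We use the following standard facts \cite{BCR}. Semialgebraic sets are closed under first-order definitions. The finite members of a semialgebraic family have bounded size. Dimension is additive over fibers. Two coprime polynomials have a common zero set of codimension at least two.

A \emph{semialgebraic class with $d$ parameters} has $H\subseteq\R^d$, with $H$, $X$, and the labeling relation all semialgebraic. An oracle is semialgebraic if each answer is valid on a semialgebraic subset of $H\times X^s$. A \emph{halfspace} is given by $h(x)=h_0+h_1x_1+\dots+h_dx_d$ with $(h_1,\dots,h_d)$ a unit vector, and labels $x$ positive when $h(x)\ge0$.

\subsection{Related Work}

\subsubsection{Queries for Halfspaces}
The closest work is the planar scheme of HKLM \cite[Proposition 4.6]{HKLM}. We know of no published LCS for unrestricted halfspaces with $d\ge3$, and no lower bound on LCS size that ranges over query sets. Halfspaces can be learned in every dimension with queries on adaptively constructed vectors \cite{Mei,KLM,PL}, and Hanneke, Mehrotra, Velegkas, and Zampetakis \cite{HMVZ} recently defined compression schemes based on adaptive membership queries. These methods certify the labels of a sample, but need not preserve everything else that is inferred. The basic obstruction in our lower bound is a convex polygon with many sides, as in \cite{Das} and in the lower bound of KLMZ for comparisons. The new task is to recreate this obstruction out of the answers of unknown queries, $d-1$ times in succession.

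\subsubsection{Decompositions of Arrangements}
By duality, a sample is an arrangement of hyperplanes in the space of hypotheses. A single-valued query set decomposes this arrangement, in a way that can only be refined when hyperplanes are inserted. Section~\ref{sec:upper} translates into this language Fourier--Motzkin elimination and cylindrical decomposition \cite{Col,Basu}, for which the exponent $2^d-1$ is classical. Doubly exponential lower bounds are known for cylindrical decomposition itself and for quantifier elimination \cite{DH,BD}. Ours assumes no cylindrical structure.

Much cheaper decompositions are known that do not refine under insertion. A cell is defined by $O(d^2)$ hyperplanes in the bottom-vertex triangulation, and by $2d$ in the vertical decomposition \cite{Mei,CEGS,EHKS}. Distal cell decompositions \cite{CGS,And} are their model-theoretic generalization. These correspond to perfect compression rather than lossless compression.

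\section{Lossless Compression from Designed Queries}\label{sec:upper}

\subsection{Halfspaces}

Call a linear function of $(h_0,\dots,h_d)$ a \emph{form} if its first nonzero coefficient is $1$. The index of that coefficient is its \emph{level}. Each point $x$ gives the form $h\mapsto h(x)$, of level $0$. If $\varphi\ne\psi$ have the same level, then $\varphi-\psi$ is a multiple of a unique form $\varphi\ominus\psi$, which has higher level. The \emph{forms of $S$} are those generated by its points under $\ominus$. By induction, a form of $S$ of level $j$ has an expression of depth at most $j$, which involves at most $2^j$ points. The only form of level $d$ is $h_d$.

The query set of \emph{iterated comparisons} has one oracle for each expression of depth at most $d-1$. It returns the sign ($-$, $0$, or $+$) of the resulting form at $h$, or a fixed symbol if the expression is undefined on the given points. The set also contains the label oracle, and a one-point oracle that ignores its input and returns the sign of $h_d$. A response on a nonempty sample therefore amounts to the signs of $h_d$ and of all forms of the sample.

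\begin{theorem}\label{thm:upper}
Iterated comparisons are single-valued and semialgebraic, have locality $2^{d-1}$, and satisfy $\pi_Q(n)=O_d(n^{2^d-1})$. With respect to them, halfspaces in $\R^d$ have an LCS of size $2^{d+1}-3$.
\end{theorem}
\begin{proof}
Fix $h$ and a nonempty monochromatic $S$. At each level $j\le d-1$, select a form of $S$ with the smallest nonnegative value at $h$ and a form with the largest negative value, when they exist. Let $W$ consist of the points in their expressions. Only one form is selected at level $0$, so
\[
|W|\le 1+2(2+4+\dots+2^{d-1})=2^{d+1}-3.
\]
Suppose that $h'$ gives the same response as $h$ on $W$. We show by downward induction on the level that every form of $S$ has the same sign at $h$ and $h'$. Level $d$ is immediate. Let $\varphi$ have level $j<d$, and let $\psi$ be the selected form of level $j$ on the same side of zero. In
\[
\varphi=\psi+(\varphi-\psi),
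\]
the two summands are both nonnegative or both nonpositive at $h$. Each has the same sign at $h'$, the first by the choice of $W$ and the second by induction. Hence so does $\varphi$. The responses on $S$ and on $W$ are thus valid for the same hypotheses, and they infer the same labels.

Finally, let $M_j$ count the forms of level at most $j$ of an $n$-point sample. Then $M_0=n$ and $M_j\le n+M_{j-1}^2$, so $M_j<(n+1)^{2^j}$. The signs at levels above $j$ determine the order of the forms of level $j$, including ties. This leaves at most $2M_j+1$ possibilities for their signs, and multiplying over $j$ gives the bound on $\pi_Q$.
\end{proof}

The last paragraph also shows that a response can be found by one binary search per level, working downward. Hence $b(n)$ and $B(n)$ are $O(2^d\log n)$, and the theorem of HKLM gives the following.

\begin{corollary}
With iterated comparisons, halfspaces in $\R^d$ are RPU-learnable under every distribution with $O(d2^d\log\frac1{\varepsilon\delta})$ queries and $O(d2^d)$ memory.
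\end{corollary}

\subsection{Semialgebraic Classes}

\begin{theorem}\label{thm:general}
Every semialgebraic class with $d\ge1$ parameters has an LCS of size $2^{d+1}-2$ with respect to a single-valued semialgebraic query set of locality at most $2^{d-1}$.
\end{theorem}
\begin{proof}
We prove the following by induction on $d$. For every semialgebraic $X$ and every semialgebraic function $c$ on $\R^d\times X$ with finitely many values, there are finitely many oracles as in the statement such that, for all $h$ and $S$:
\begin{enumerate}[label=(\roman*)]
\item the response on $S$ determines $c(h,x)$ for all $x\in S$;
\item there is $W\subseteq S$ with $|W|\le2^{d+1}-2$ such that every hypothesis giving the same response as $h$ on $W$ does so on $S$.
\end{enumerate}
Taking $c$ to be the label, extended by a constant outside $H$, proves the theorem. For $d=0$ no oracles are needed.

For $d\ge1$ write $h=(h',s)$ with $s\in\R$. The \emph{breakpoints} of $x$ at $h'$ are the points where $s\mapsto c((h',s),x)$ is not locally constant. Their number is uniformly bounded. Let $c'(h',(x,y))$ record the numbers of breakpoints of $x$ and $y$, their joint order including ties, and the values of $c$ at the breakpoints and on the intervals they cut out. Apply the induction hypothesis to $c'$ on $\R^{d-1}\times X^2$, and regard each resulting oracle as an oracle on twice as many points of $X$. Add a one-point oracle that reports the position of $s$ among the breakpoints of $x$. This position and $c'(h',(x,x))$ determine $c(h,x)$, which gives (i).

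For (ii), take the points of the at most $2^d-2$ pairs that the induction hypothesis selects from $S^2$. Add the owners of the largest breakpoint $\le s$ and of the smallest breakpoint $>s$, when these exist. This is a set $W$ of at most $2^{d+1}-2$ points. A hypothesis that agrees with $h$ on $W$ agrees with it on all inherited queries on $S$, so it orders the breakpoints of $S$ in the same way. Its last coordinate has the same position relative to the two selected breakpoints, and hence relative to all of them.
\end{proof}

\section{Lower Bounds for All Semialgebraic Queries}\label{sec:lower}

Fix $d\ge2$ and a semialgebraic query set $Q$ of locality $r$ for halfspaces in $\R^d$. We study the \emph{walls} in hypothesis space across which answers change.

The idea is as follows. Take many walls, each depending on its own $a$ sample points, and arrange them as the sides of a long thin prism. If the prism were a single cell, a lossless scheme would have to remember all of its sides. So other walls must cut it lengthwise. A wall that depends on fewer than $2a$ points can see the position of at most one side, and cannot find the prism. This forces walls that depend on $2a$ points. We lose only one dimension in the available directions of walls at each step, so the argument can be run $d-1$ times.

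\subsection{Walls}

For $p\in\R^d\setminus\{0\}$, let $h_p$ be the halfspace $\{x:1-\ip px\ge0\}$. These are exactly the halfspaces with the origin in their interior. We call $x$ \emph{strictly positive} under $h_p$ if $1-\ip px>0$.

For an $r$-tuple $T$ of points, let $f(T,p)$ list the sets of valid answers under $h_p$ to all queries on entries of $T$. There is a finite set $\cF$ of pairwise non-proportional irreducible polynomials in $(T,p)$ whose signs determine $f$. We include in $\cF$ the $r$ \emph{label polynomials} $1-\ip px$, for $x$ an entry of $T$. Let $E$ be the set of points where some $F\in\cF$ vanishes together with another member of $\cF$, or together with a first partial derivative of $F$ that is not the zero polynomial. Each such pair is coprime, so $E$ has codimension at least two. Near a zero of $F$ outside $E$, the function $f$ takes one value on $\{F>0\}$ and one value on $\{F<0\}$.

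\begin{definition}[Walls]
A tuple $T$ is a \emph{wall at $p$} if $(T,p)\notin E$, all points of $T$ are positive under $h_p$, some $F\in\cF$ depending on both $T$ and $p$ vanishes at $(T,p)$, and the two nearby values of $f$ differ. The \emph{core} of the wall consists of the entries of $T$ on which $F$ depends, and its \emph{width} is their number. It is a \emph{label wall} if $F$ is a label polynomial.
\end{definition}

We \emph{orient} a wall by multiplying $F$ by a nonzero constant so that, near $(T,p)$, some answer to some query on $T$ is valid where $F>0$ and invalid where $F<0$. We call this answer the \emph{witness}, and the nonzero vector $\nabla_pF(T,p)$ the \emph{normal}. For a label wall the witness is always the positive label. If $Q$ is single-valued, every other wall can be oriented in both ways. Every point of a wall is strictly positive, except for the core point of a label wall.

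Being a wall is an open condition on the zero set of $F$. Since some derivative of $F$ in the coordinates of $T$ is nonzero, a wall at $p$ can be continued to a wall at every nearby $p'$. This lets us work at a single base point.

\begin{lemma}\label{lem:base}
There is $p^*\ne0$ with the following properties, where $N_a$ is the closure of the set of vectors $\pm\nu/\|\nu\|$ for $\nu$ the normal of a wall at $p^*$ of width at least $a$.
\begin{enumerate}[label=(\roman*)]
\item The vectors $-x$, for $x$ the core point of a label wall at $p^*$, form a dense open subset of the hyperplane $A=\{\nu:\ip\nu{p^*}=-1\}$. We call them \emph{label normals}.
\item If walls of width at least $a$ at points $p_j\to p^*$ have unit normals converging to $\mu$, then $\mu\in N_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a rational open ball $Z\subset\R^d$, let $O_{a,Z}$ be the set of $p$ at which some wall of width at least $a$ has a normal $\nu$ with $\nu/\|\nu\|\in Z\cup-Z$. This set is open, so its boundary is nowhere dense. The set of $p$ for which $\{T:(T,p)\in E\}$ has codimension less than two is also nowhere dense. By Baire's theorem, some $p^*\neq0$ avoids this set and all the boundaries.

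For (i), the tuples with one point on the boundary of $h_{p^*}$ and all others strictly positive form a manifold of codimension one. A dense open part of it avoids $E$ and consists of label walls. For (ii), whenever $\mu\in Z$ the point $p^*$ lies in the closure of $O_{a,Z}$, and hence in $O_{a,Z}$.
\end{proof}

\subsection{Zooming In}

We next place several walls near $p^*$ at prescribed offsets, and magnify until they are flat. The key fact is that a polynomial cannot detect the offset of a wall unless it depends on the entire core.

Fix oriented walls $\omega_0,\dots,\omega_m$ at $p^*$, not necessarily distinct, with normals $\nu_0,\dots,\nu_m$. Assume that $\omega_0$ is a label wall and $\nu_0\in A$. We consider samples $S$ made of $r$-tuples $T_0,\dots,T_{m+d}$ and $d+1$ extra points. For $i\le m$, the tuple $T_i$ will be a perturbation of $\omega_i$, and it inherits its core. The remaining points serve to confine the hypothesis. Treat all coordinates of $S$ as independent variables. Let $\cG$ be the family of polynomials $G(S,p)=F(U,p)$, where $F\in\cF$ and $U$ is an $r$-tuple of distinct members of $S$. The size of $\cG$ and the degrees of its members depend only on $d$, $Q$, and $m$.

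\begin{lemma}[Zooming]\label{lem:zoom}
There are $\Lambda>0$ and nonzero polynomials $\widehat G(v_0,\dots,v_m)$, for $G\in\cG$, such that $\widehat G$ involves $v_i$ only if $G$ depends on every core point of $T_i$, and such that the following holds. Let $t\in\R^{m+1}$ and $R,\kappa>0$, and put
\[
v_i(z)=t_i+\ip{\nu_i}z .
\]
Then there are a sample $S$ and a map $P(z)=p+\rho z$, with $\rho>0$, such that for all $z,z'$ of norm at most $R$:
\begin{enumerate}[label=(\alph*)]
\item $\|P(z)-p^*\|<\kappa$, and $G(S,P(z))\ne0$ whenever $|\widehat G(v(z))|\ge\kappa$.
\item All points of $S$ are strictly positive under $h_{P(z)}$, except possibly the core point of $T_i$ when $i\le m$, $\omega_i$ is a label wall, and $v_i(z)<\kappa$.
\item If $v_i(z)\ge\kappa$ for all $i$, then some response $q$ on $S$ valid for $h_{P(z)}$ has the following property. Suppose that for some $l$, either $v_l(z')+\Lambda v_0(z')\le-\kappa$, or $\omega_l$ is a label wall and $v_l(z')\le-\kappa$. Then $I(q|_W)\ne I(q)$ for every $W\subseteq S$ such that $q|_W$ is valid for $h_{P(z')}$.
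\item The points of $S$ are distinct, no $G(S,\cdot)$ is identically zero, and each slice $\{p':(U,p')\in E\}$ has dimension at most $d-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Coordinates.} By Lemma~\ref{lem:base}(i), there are label walls $\omega_{m+1},\dots,\omega_{m+d}$ at $p^*$ whose normals are the vertices of a $(d-1)$-simplex in $A$ with $\nu_0$ in its relative interior. Call them \emph{side walls}. Their normals form a basis of $\R^d$. Choose $\Lambda$ so large that each $\nu_l+\Lambda\nu_0$, for $l\le m$, is a strictly positive combination of them. Choose the $d+1$ extra points strictly positive under $h_{p^*}$, with the origin in the interior of their convex hull. Setting $T_i=\omega_i$ gives a configuration $S^*$.

Let $F_i(T_i,p)$ be the oriented polynomial of $\omega_i$. For each $i$, replace by $F_i$ one coordinate of $T_i$ on which $F_i$ depends. This gives analytic coordinates $(u,v,y)$ on a box around $(S^*,p^*)=(u^*,0,0)$, where
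\[
v=(F_0,\dots,F_m),\qquad y=(F_{m+1},\dots,F_{m+d}),
\]
and $u$ consists of $p$ and the remaining coordinates of $S$.

\emph{The polynomials $\widehat G$.} Expand $G$ in powers of $(v,y)$, with coefficients analytic in $u$. Let $G_e(u;v,y)$ be the homogeneous part of least degree $e$ that is not identically zero. Suppose that $G$ does not depend on some core point of $T_i$, and let $\xi$ be a coordinate of that point on which $F_i$ depends. No other $F_{i'}$ depends on $\xi$, and derivatives of $G$ in $u$ vanish to order at least $e$ in $(v,y)$. The chain rule therefore gives
\[
0=\frac{\partial G}{\partial\xi}=\frac{\partial F_i}{\partial\xi}\cdot\frac{\partial G_e}{\partial v_i}+O\big(\|(v,y)\|^e\big).
\]
Walls avoid $E$, so $\partial F_i/\partial\xi\ne0$ on a small enough box. Comparing terms of degree $e-1$ shows that $G_e$ does not involve $v_i$.

Let $G'$ be the part of $G_e$ of highest degree $e'$ in $y$. Choose $u_j\to u^*$ and positive vectors $y_j$ such that every $G'(u_j;\cdot,y_j)$ is a nonzero polynomial in $v$. This only requires avoiding the zeros of finitely many nonzero analytic functions. Multiply each of these polynomials by a constant $c_{G,j}>0$ so that its coefficient vector has norm one, and pass to a subsequence along which they all converge. The limits are the $\widehat G$.

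\emph{The sample.} Let $(S,p)$ have coordinates $(u_j,\rho t,\rho sy_j)$. We take $j$ large, then $s$ large, and then $\rho$ small. Let $\nu_i^j$ be the value of $\nabla_pF_i$ at $(u_j,0,0)$, which tends to the normal of $\omega_i$. As $\rho\to0$, uniformly for $z$ in any bounded set,
\begin{equation}\label{eq:flat}
\rho^{-1}F_i(T_i,P(z))\ \longrightarrow\ v_i^j(z):=t_i+\ip{\nu_i^j}z\qquad(i\le m).
\end{equation}
The same holds for the side walls, with the entries of $sy_j$ in place of the $t_i$. This proves (b). It also shows that
\[
\lim_{j\to\infty}\ \lim_{s\to\infty}\ \lim_{\rho\to0}\ c_{G,j}\,s^{-e'}\rho^{-e}\,G(S,P(z))=\widehat G(v(z)),
\]
with each limit uniform for $\|z\|\le R$, which proves (a). The samples that violate (d) form a null set. We avoid it by moving $S$ a distance of at most $\rho^2$, which affects none of the limits above or below.

\emph{Inference.} Assume that $v_i(z)\ge\kappa$ for all $i$. By \eqref{eq:flat}, the witnesses of $T_0,\dots,T_m$ are valid for $h_{P(z)}$. They answer different queries, so some response $q$ valid for $h_{P(z)}$ includes them all. To prove (c), it suffices to find a point that $q$ infers to be positive and that $h_{P(z')}$ labels negative. If $\omega_l$ is a label wall and $v_l(z')\le-\kappa$, the core point of $T_l$ works. In the other case, put
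\[
\theta=v_l^j+\Lambda v_0^j+\kappa/2 .
\]
For large $j$ we have $\theta(z')<0$.

Because of the extra points, every hypothesis for which $q$ is valid has the form $h_{P(w)}$ with $w\in\R^d$. We claim that $\theta(w)>0$. The labels at the side walls impose $d$ affine inequalities on $w$, whose coefficients converge as $\rho\to0$. Their limiting gradients form a basis, of which $\nabla\theta$ is a strictly positive combination. Hence $\theta(w)\le0$ would place $w$ in a ball whose radius does not depend on $\rho$. On that ball, for small $\rho$, the validity of the witnesses forces $F_l\ge0$ and $F_0\ge0$. Then \eqref{eq:flat} gives $\theta(w)\ge\kappa/2-o(1)$, a contradiction.

Finally, $\nabla\theta$ is a positive combination of normals of label walls at $p$, so $\ip{\nabla\theta}{-p}>0$. For small $\rho$, the affine function $p'\mapsto\theta((p'-p)/\rho)$ is therefore positive at $p'=0$. It is then a positive multiple of $1-\ip{p'}x$ for some $x\in\R^d$, and $x$ is the point we need.
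\end{proof}

\subsection{Doubling the Width}

\begin{proposition}\label{prop:double}
If halfspaces in $\R^d$ have an LCS with respect to $Q$, then for each $0\le j\le d-1$ the set $N_{2^j}$ meets every linear subspace of dimension $j+1$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:base}(i), label normals are dense in the sphere up to scaling and sign. This settles $j=0$. Assume the claim for some $j\le d-2$, put $a=2^j$, and suppose that a subspace $\Pi$ of dimension $j+2$ misses $N_{2a}$. For an arbitrary $m\geq 2$, we construct a positive sample that cannot be compressed to fewer than $m$ points.

Since $N_{2a}$ is compact, we may perturb $\Pi$ so that it contains a label normal. Call a wall or a polynomial in $\cG$ \emph{wide} if it depends on at least $2a$ points, and \emph{narrow} otherwise. By Lemma~\ref{lem:base}(ii) and compactness, there is $\gamma>0$ such that
\begin{equation}\label{eq:trans}
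\begin{gathered}
\text{the unit normal of every wide wall at a point within $\gamma$ of $p^*$}\\
\text{has a component of length at least $\gamma$ in $\Pi^\perp$.}
\end{gathered}
\end{equation}
If $\Pi=\R^d$, this says that there are no such walls.

\emph{The sides of the prism.} Every hyperplane of $\Pi$ meets $N_a$, so $N_a\cap\Pi$ is infinite. Choose pairwise non-parallel $\mu_1,\dots,\mu_m$ in it. After changing signs, each $\mu_i$ is a limit of unit normals of oriented walls at $p^*$ of width at least $a$. If $j=0$, we take these to be label walls.

If $j=0$, let $\omega_0$ be any label wall at $p^*$ and put $V=\Pi$. If $j\ge1$, the label normals in $\Pi$ form a nonempty open subset of $\Pi\cap A$, which has dimension at least two. So we can choose $\omega_0$ with normal $\nu_0\in\Pi\cap A$ outside all the planes $\operatorname{span}(\mu_i,\mu_l)$, and we put $V=\Pi\cap\nu_0^\perp$.

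In both cases the orthogonal projections $g_i$ of the $\mu_i$ onto $V$ are nonzero and pairwise non-parallel. Rescale the $\mu_i$ by positive constants so that $\|g_i\|=1$. Fix $\beta\in(0,1)$ with $(1+\beta)\ip{g_i}{g_l}\le1-\beta$ for all $i\ne l$.

Let $\Delta$ bound the degrees in $\cF$, and fix
\[
M>m\,|\cG|\,d\Delta\,(12/\beta)^d/\gamma .
\]
Choose oriented walls $\omega_1,\dots,\omega_m$ as above, scaled so that their normals satisfy $\|\nu_i-\mu_i\|\le\beta/(8(dM+4))$. Lemma~\ref{lem:zoom} now provides $\Lambda$ and the $\widehat G$. Let $K\ge2$ be an integer that exceeds all their degrees. For a small $\tau>0$, set
\[
t_1=\dots=t_m=\tau,\qquad t_0=\begin{cases}\tau^{-K}&\text{if }j=0,\\ \tau^{K}&\text{if }j\ge1.\end{cases}
\]
Fix orthonormal coordinates on $\Pi^\perp$. Let $D(\lambda)$ be the set of $z$ such that:
\begin{itemize}
\item the component of $z$ in $V$ has length at most $\lambda\tau$;
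\item each coordinate of $z$ in $\Pi^\perp$ has absolute value at most $M\tau$;
\item if $j\ge1$, then $|\ip{\nu_0}z|\le t_0/2$.
\end{itemize}
For $z\in D(\beta/4)$ and $1\le l\le m$, let $L_l(z)\subset D(3)$ be the segment from $z$ to $z^l=z-(1+\beta)\tau g_l$.

For small $\tau$ and $i\ge1$, the value of $v_i$ a fraction $s$ of the way along $L_l(z)$ is within $\beta\tau/2$ of $\tau\big(1-s(1+\beta)\ip{g_i}{g_l}\big)$. Indeed, the $V$-component of $z$ contributes at most $\beta\tau/4$, the error $\nu_i-\mu_i$ contributes at most $\beta\tau/8$, and for $j\geq1$ the $\nu_0$-component contributes $O(\tau^K)$. Consequently
\begin{equation}\label{eq:ranges}
\begin{gathered}
v_0\in[t_0/2,\,3t_0/2]\quad\text{and}\quad v_i\in[\beta\tau/2,\,4\tau]\ \ (i\ne0,l)\quad\text{on }L_l(z),\\
v_l(z)\ge\tau/2,\qquad v_l(z^l)\le-\beta\tau/2 .
\end{gathered}
\end{equation}
If $j\ge1$, we also have $v_l(z^l)+\Lambda v_0(z^l)\le-\beta\tau/4$ for small $\tau$.

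\emph{Narrow polynomials miss the segments.} Let $G\in\cG$ be narrow and independent of $T_l$. The cores of $T_1,\dots,T_m$ are disjoint and have at least $a$ points each. So $\widehat G$ involves at most $v_0$ and one further variable $v_i$, with $i\ne l$. By \eqref{eq:ranges}, the monomial $v_0^bv_i^c$ has order $\tau^{c\pm Kb}$ on $L_l(z)$, where the sign depends only on $j$. These exponents are distinct because $c<K$. For small $\tau$ one monomial dominates, so $\widehat G(v(\cdot))$ has no zero on the compact set $\bigcup_{z\in D(\beta/4)}L_l(z)$.

Fix such a $\tau$. Choose $\kappa>0$ smaller than $\gamma$, $t_0/2$, $\beta\tau/4$, and the minima of all these $|\widehat G|$. Take $S$ and $P$ from Lemma~\ref{lem:zoom}, with $R$ large enough to cover $D(3)$. By (a), no narrow $G$ independent of $T_l$ vanishes along $P(L_l(z))$. By (b), all points of $S\setminus T_l$ are strictly positive there.

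\emph{Wide walls miss most segments.} For a wide $G=F(U,\cdot)$, let $\Sigma_G$ be the set of $w\in D(3)$ such that $U$ is a wall at $P(w)$ with polynomial $F$. It is a piece of a smooth hypersurface. By \eqref{eq:trans}, the absolute values of the $\Pi^\perp$-coordinates of its unit normal sum to at least $\gamma$. Almost every line parallel to a coordinate axis of $\Pi^\perp$ meets $\Sigma_G$ at most $\Delta$ times, and the projection of $D(3)$ along that axis has volume $\operatorname{vol}D(3)/(2M\tau)$. The area formula gives
\[
\operatorname{area}\Sigma_G\le\frac{d\Delta}{\gamma}\cdot\frac{\operatorname{vol}D(3)}{2M\tau}.
\]
The segments have length at most $2\tau$, so the set of $z$ for which $L_l(z)$ meets $\Sigma_G$ has volume at most $2\tau\operatorname{area}\Sigma_G$. Also $\operatorname{vol}D(3)\le(12/\beta)^d\operatorname{vol}D(\beta/4)$. Summing over $l$ and $G$ and using the choice of $M$, we find a set of $z\in D(\beta/4)$ of positive measure for which no $L_l(z)$ meets any $\Sigma_G$. By (d), almost every $z$ also has the property that all the segments $P(L_l(z))$ avoid the slices of $E$, and that no $G(S,\cdot)$ vanishes at their endpoints. Fix a $z$ with all these properties.

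\emph{Conclusion.} Let $U$ be an $r$-tuple of distinct points of $S\setminus T_l$. Along $P(L_l(z))$, the polynomials $F(U,\cdot)$ have finitely many zeros. Each is a zero of a wide polynomial, lies outside $E$, and has all points of $U$ positive. Since $U$ is not a wall there, $f(U,\cdot)$ has the same value just before and just after the zero. Therefore $f(U,P(z))=f(U,P(z^l))$.

The sample $S$ is positive under $h_{P(z)}$. Let $q$ be the response given by (c). We have just shown that $q|_{S\setminus T_l}$ is valid for $h_{P(z^l)}$. By (c), any $W$ with $I(q|_W)=I(q)$ must meet $T_l$. This holds for every $l$, so $|W|\ge m$. Taking $m$ larger than the size of the scheme gives a contradiction.
\end{proof}

\subsection{Locality, Size, and Responses}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and suppose that halfspaces in $\R^d$ have an LCS of size $k$ with respect to a semialgebraic query set $Q$ of locality $r$. Then $r\ge2^{d-1}$ and $k\ge2^d-1$. If $Q$ is single-valued, then
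\[
k\ge2^{d+1}-3\qquad\text{and}\qquad \pi_Q(drn)\ge n^{2^d-1}\quad\text{for all }n\ge1 .
\]
\end{theorem}
\begin{proof}
We choose oriented walls $\omega_{d-1},\dots,\omega_0$ at $p^*$, in this order, so that $\omega_i$ has width at least $2^i$ and the normals $\nu_i$ are linearly independent. This is possible because, by Proposition~\ref{prop:double}, $N_{2^i}$ meets the orthogonal complement of $\nu_{i+1},\dots,\nu_{d-1}$. Label normals span $\R^d$, so we may take $\omega_0$ to be a label wall with $\nu_0\in A$. The existence of $\omega_{d-1}$ already shows that $r\ge2^{d-1}$. We use the coordinates $z_i=\ip{\nu_i}z$ on $\R^d$.

\emph{Size.} Suppose that $Q$ is single-valued. For $i\ge1$, let $\omega_i'$ be $\omega_i$ with the opposite orientation. Apply Lemma~\ref{lem:zoom} to these $2d-1$ walls, so that
\[
v_i(z)=t_i+z_i\quad(0\le i<d),\qquad v_i'(z)=t_i'-z_i\quad(1\le i<d).
\]
We will choose the offsets so that a lossless subsample must contain every core point.

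Let $K\ge2$ be an integer that exceeds the degrees of all $\widehat G$, and put $\sigma_i=\tau^{K^{d-1-i}}$ for a small $\tau>0$. Substituting $v_i=\sigma_iw_i$ and $v_i'=\sigma_iw_i'$ gives
\[
\widehat G=\tau^{c}\big(\overline G(w)+O(\tau)\big)
\]
for bounded $w$, where $c$ is an integer and $\overline G$ is a nonzero polynomial. By uniqueness of base-$K$ expansions, $\overline G$ is homogeneous in $w_0$ and in each pair $(w_i,w_i')$ separately. Choose a positive vector $\alpha$ at which no $\overline G$ vanishes, and set $t_i=\sigma_i\alpha_i$ and $t_i'=\sigma_i\alpha_i'$.

Let $x$ be a core point of $T_i$. Starting from $z=0$, decrease $z_i$ to $-2t_i$ while keeping the other coordinates fixed, and call the endpoint $z'$. Along this segment only $w_i$ and, if $i\ge1$, $w_i'$ change, and $w_i'$ increases. If $G$ does not depend on $x$, then $\overline G$ does not involve $w_i$. By homogeneity, its value along the segment is $\overline G(\alpha)$ times a power of $w_i'/\alpha_i'$, or just $\overline G(\alpha)$ if $i=0$. So for small $\tau$, the polynomial $\widehat G$ has no zero on the segment. At the endpoint, $v_0(z')<0$ if $i=0$. If $i\ge1$, then $v_i(z')+\Lambda v_0(z')=-\sigma_i\alpha_i+\Lambda\sigma_0\alpha_0<0$ for small $\tau$. The core points of $T_i'$ are treated symmetrically.

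Fix $\tau$, and take $S$ and $P$ from Lemma~\ref{lem:zoom} with $R$ large and $\kappa$ small. By (b), $S$ is positive under $h_{P(0)}$. Let $q$ be the response that (c) gives for $z=0$. By (a), every $G$ that does not depend on $x$ keeps its sign along the segment, so $q|_{S\setminus\{x\}}$ is valid for $h_{P(z')}$. By (c), every $W$ with $I(q|_W)=I(q)$ contains $x$. Counting core points,
\[
k\ge1+2(2+4+\dots+2^{d-1})=2^{d+1}-3 .
\]
For general $Q$, the same argument without the walls $\omega_i'$ gives $k\ge1+2+\dots+2^{d-1}=2^d-1$.

\emph{Responses.} Let $Q$ be single-valued, and let $F_i$ be the oriented polynomial of $\omega_i$. Choose $2^i$ core points $x_0,\dots,x_{2^i-1}$ of $\omega_i$. For each $x_s$, choose a direction $\eta_s$ in which moving $x_s$ changes $F_i$ at unit rate. Replace $x_s$ by the $n$ points $x_s+\rho\,b\,n^s\eta_s$, for $0\le b<n$. Doing this for all $i$ gives a sample of at most $drn$ points.

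Choosing one replacement for each $x_s$ gives tuples $T_{i,J}$, indexed by the integers $0\le J<n^{2^i}$ written in base $n$. As $\rho\to0$,
\[
\rho^{-1}F_i(T_{i,J},\,p^*+\rho z)\longrightarrow J+z_i .
\]
Take $z_i=\frac12-J_i$ with integers $0\le J_i<n^{2^i}$. For small $\rho$, the hypothesis $h_{p^*+\rho z}$ gives the witness answer on $T_{i,J}$ exactly when $J\ge J_i$. Different choices of $(J_0,\dots,J_{d-1})$ therefore give different responses, and there are $n^{2^d-1}$ choices.
\end{proof}

For contrast, we record how little is needed to recover only the sample. The construction is the familiar one of enclosing the hypothesis in a simplex of the arrangement \cite{Mei}.

\begin{corollary}\label{cor:sep}
Halfspaces in $\R^d$ have a perfect compression scheme of size $d(d+1)$ with respect to a semialgebraic query set of locality $d(d+1)$. For $d\ge7$ they have no LCS with respect to this query set, even after adding any finite number of semialgebraic oracles on fewer than $2^{d-1}$ points.
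\end{corollary}
\begin{proof}
Given $S$ and $h$, let $Y\subset\R^{d+1}$ consist of the standard basis and the vectors $(1,x)$ for $x\in S$. Consider the vectors $g$ such that, for every $y\in Y$, $\ip gy$ is zero or has the sign of $\ip hy$. They form a pointed polyhedral cone containing $h$. By Carath\'eodory's theorem, $h$ is a strictly positive combination of at most $d+1$ of its extreme rays, each cut out by $d$ members of $Y$. Every strictly positive combination of these rays labels $S$ as $h$ does. So it suffices to keep the at most $d(d+1)$ sample points involved. The oracle takes $d(d+1)$ points and, among the rays cut out by them and the standard basis, lists the subsets of which $h$ is a strictly positive combination. The second claim follows from Theorem~\ref{thm:lower}, since $d(d+1)<2^{d-1}$ for $d\ge7$.
\end{proof}

\section{Further Directions}\label{sec:further}

\subsection{Restricted Inference and General Queries}
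HKLM also allow a scheme to use a restricted inference rule, which ignores some of what could be inferred. Their learner works as long as the rule is monotone in the sample. Theorem~\ref{thm:lower} does not cover such rules, and it does not bound the memory of learners that avoid lossless compression. Can a monotone rule give halfspaces a scheme of size polynomial in $d$? We also do not know whether non-semialgebraic oracles can lower the bounds, or where between $2^d-1$ and $2^{d+1}-3$ the optimal size lies when queries may have several valid answers.

\subsection{Between Rectangles and Halfspaces}
Rectangles have a scheme of linear size with queries on a single point \cite{HKLM}, while halfspaces are essentially as hard as any semialgebraic class with the same number of parameters. In parameter space, the label walls of rectangles point in finitely many directions, and those of halfspaces point in all directions. It would be interesting to know whether the optimal locality of a class can be read off from this set of directions. Polynomial threshold functions in the plane are a natural first case, since they have many parameters but only a one-dimensional family of directions at each hypothesis.

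\end{document}
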